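# Distributed Actor-Critic Learning of Globally Optimal Policies in Closed Loop

Claude

*Autonomous unpublished manuscript*

**Abstract:** Networked agents with private rewards control an unknown plant with continuous states and inputs. We give a distributed actor-critic algorithm under which the policy that actually drives the plant converges almost surely, in value, to the global optimum. The plant is never reset. We assume only that rewards are bounded and that each policy with positive density yields an irreducible, aperiodic chain with a stationary distribution. No continuity, mixing rate, or bound on an approximation error is needed. Two impossibility results show that the stationary distributions cannot be dropped, and that they cannot be required only of policies whose densities are bounded away from zero.

## 1. INTRODUCTION

In distributed multi-agent reinforcement learning (MARL), agents maximize the average of their private rewards while exchanging messages only with neighbors. Actor-critic algorithms for this task were analyzed by Zhang et al. (2018). Heredia and Mou (2019) treated discounted rewards with continuous states and inputs. Their Theorem 1 states that the critics reach consensus at a linear rate, and that the actors approach an $\epsilon$-neighborhood of a stationary point if the bias of the linear critic is small enough. Chen et al. (2022) and Luo and Li (2023) later obtained finite-time bounds, including global ones for a natural actor in the former paper. These bounds assume geometric mixing uniformly over policies, and they retain approximation errors.

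For a single agent, weaker assumptions suffice when a separate exploration policy generates the data. See Hamza and Chen (2026) for finite spaces, Kara et al. (2023) for weakly continuous plants, and Wang (2026) for continuous states. In that setting the learned policy does not control the plant. Convergence of the executed policy is known for finite spaces (Singh et al., 2000) and for countable classes of environments (Cohen et al., 2019). Blanchard et al. (2023) allow arbitrary measurable rewards in contextual bandits, where inputs do not affect the state.

In this paper we make the executed policy globally optimal in the limit, on every Borel plant satisfying the reward and ergodicity assumptions of Heredia and Mou (2019). To our knowledge this is new even for one agent. The obstacle is feedback. Exploration must vanish, and the changing policies can carry the state into regions that look typical but are not. We show that ergodicity of each policy forces a uniform recurrence bound (Lemma 2). We then show that averaging over many time scales removes the effect of feedback from the data (Lemma 3). Theorem 2 shows that the obstacle is real: no algorithm succeeds on all plants where every policy bounded away from zero is geometrically ergodic.

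Our update differs from that of Heredia and Mou, and its sampling schedule grows far too quickly for practical use. The result concerns what can be attained in the limit. It does not improve finite-time bounds.

We borrow importance weights from Precup et al. (2001), the natural gradient from Kakade (2001), and its regret analysis from Even-Dar et al. (2009) and Agarwal et al. (2021). Lemma 2 is related to the uniform recurrence theorems of Fisher (1968) for countable chains and of Arapostathis and Borkar (2010) for diffusions. It mixes policies as in Borkar (1988).

*Notation.* For a signed measure, $\|\cdot\|$ is the total variation norm, so two probabilities are at distance at most 2. Inequalities between measures or kernels hold setwise. The indicator of an event is $\mathbf 1\{\cdot\}$.

## 2. PROBLEM FORMULATION

There are $m$ agents. The plant has state $x(t)\in X$, and agent $i$ applies $u_i(t)\in U_i$, where $X$ and $U_i$ are Borel subsets of Euclidean spaces. Given the joint input $u(t)$, the next state has law $P(\cdot|x(t),u(t))$ for an unknown Borel kernel $P$.

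As in Heredia and Mou (2019), all agents observe $x(t)$ and $u(t)$, while only agent $i$ observes $r_i(x(t),u(t))$. Put $R=\frac1m\sum_i r_i$. The agents know $m$ and communicate over a connected undirected graph with Metropolis matrix $W$. This matrix is symmetric and stochastic, and its second largest singular value is $\sigma<1$.

Fix a probability $\lambda_i$ on $U_i$, for instance a Gaussian, and let $\lambda=\bigotimes_i\lambda_i$. A *policy* is a Borel probability density $\pi(u|x)$ with respect to $\lambda$. It induces a state kernel $P_\pi$. The reference policy $\pi\equiv1$ has kernel $P_0$ and stationary distribution $\mu$. For an integer $K\ge1$, let $\Pi_K$ be the set of policies with $K^{-1}\le\pi\le K$. These satisfy $K^{-1}P_0\le P_\pi\le KP_0$.

For $\gamma\in(0,1)$, set $B=1/(1-\gamma)$ and
$$V_\pi(x)=\mathbb E_\pi\Big[\sum_{t\ge0}\gamma^tR(x(t),u(t))\,\Big|\,x(0)=x\Big],\qquad Q_\pi=R+\gamma PV_\pi .$$
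Let $V^*=\sup_\pi V_\pi$, $Q^*=R+\gamma PV^*$, and $J(\pi)=\int V_\pi\,d\mu$.

Suppose $\lambda$ has full support and the classical optimal action-value function is Borel and continuous in $u$. Conditioning $\lambda$ on the $\epsilon$-optimal inputs then loses at most $\epsilon B$, so $V^*$ is the optimum over all control laws. Without continuity, isolated good inputs cannot be found (Blanchard et al., 2023), which is why we use densities.

Let $\pi(t)$ be the policy from which $u(t)$ is drawn. It must be chosen before $x(t)$ is seen, and the agents must be able to sample their inputs independently. Let $Q_i(t)$ be the critic of agent $i$. The **problem** is to achieve
$$\int\big(V^*-V_{\pi(t)}\big)\,d\mu\to0,\tag{1}$$
$$\int|Q_i(t)-Q^*|\,d(\mu\otimes\lambda)\to0\quad\text{for every } i.\tag{2}$$

## 3. THE UPDATE

Choose nested finite Borel partitions $\mathcal C_1,\mathcal C_2,\dots$ of $X$ that generate its Borel sets, and do the same for each $U_i$. Let $\mathcal A_l$ consist of those products of level-$l$ input cells that have positive $\lambda$-measure. Fix nondecreasing integers
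$$\kappa_k\ge\max\Big\{2,\ k^m,\ k|\mathcal C_k||\mathcal A_k|^{|\mathcal C_k|},\ \max_{a\in\mathcal A_k}1/\lambda(a)\Big\}.$$

A *level-$l$ policy* selects $a\in\mathcal A_l$ with state-dependent probabilities, then draws $u$ from $\lambda$ conditioned on $a$. Time is divided into epochs $k=1,2,\dots$. In epoch $k$, a policy is *tabular* if its level is at most $k$ and its probabilities depend only on the cell of $\mathcal C_k$. Its density is then at most $\kappa_k$. Any map $f:\mathcal C_k\to\mathcal A_l$ with $l\le k$ defines a tabular policy.

Epoch $k$ ends by producing such a map $f_k$. At every step of epoch $k$, agent $i$ independently draws its input from $\lambda_i$ with probability $1/k$. Otherwise it draws from $\lambda_i$ conditioned on the $i$th factor of $f_{k-1}(x(t))$. Call this joint policy $b_k$, so that $b_1\equiv1$ and $\pi(t)=b_k$ throughout epoch $k$. Then
$$b_k\in\Pi_{\kappa_k},\qquad b_k\text{ has at most }\kappa_k\text{ possible values}.\tag{3}$$

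### 3.1 Critic Training

Epoch $k$ starts at time $t_k$, with $t_1=0$, and consists of $M_k$ blocks. Number the blocks consecutively across epochs. Block $j$ starts at time $s_j$ and consists of $N_j$ consecutive windows of length $d_j$. For a block of epoch $k$,
$$M_k=g(\kappa_k)\kappa_k^{2t_k+k+1},\quad n_j=(2\kappa_k)^{s_j},\quad d_j=2n_j+k,\quad N_j=\kappa_k^{2d_j+6k}.\tag{4}$$
The function $g$ takes positive integer values, and $g\equiv1$ except in Corollary 1. The schedule is deterministic.

For a window of epoch $k$, let $(y_0,v_0),\dots,(y_{k-1},v_{k-1})$ be its last $k$ state-input pairs. Let $Z$ be the product of $1/b_k(u(t)|x(t))$ over the whole window. For a function $F$ of the last $k$ pairs, define
$$\hat{\mathbb E}F=\frac1{M_k}\sum_{j\text{ in epoch }k}\ \frac1{N_j}\sum_{\text{windows of block }j}ZF,\tag{5}$$
and put $\hat\mu(c)=\hat{\mathbb E}\mathbf 1\{y_0\in c\}$.

The critic is linear in the indicators of the sets $c\times a$, with $c\in\mathcal C_k$ and $a\in\mathcal A_l$. To evaluate a tabular policy $\pi$ at a level $l\le k$, agent $i$ initializes
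$$w_i(c,a)=\frac{1}{\hat\mu(c)\lambda(a)}\,\hat{\mathbb E}\Big[\mathbf 1\{y_0\in c,\,v_0\in a\}\sum_{h=0}^{k-1}\gamma^hr_i(y_h,v_h)\prod_{e=1}^h\pi(v_e|y_e)\Big],\tag{6}$$
with $0/0=0$. The agents then perform $k\kappa_k$ rounds of
$$w_i\leftarrow\sum_{i'}W_{ii'}w_{i'}.\tag{7}$$
Finally, they take coordinatewise maxima with their neighbors for $m-1$ rounds and truncate at $B$. All agents now hold the same vector, denoted $\hat w^{\pi,l}$. Only critic parameters are transmitted.

### 3.2 Actor Training

At the end of epoch $k$, each agent does the following for every $l\le k$, reusing the data of that epoch. Let $\pi_\theta$ be the level-$l$ policy with cell probabilities $\pi_\theta(a|c)\propto e^{\theta(c,a)}$. Start from $\theta_0=0$. For $\tau=0,\dots,k^2-1$, obtain $\hat w_\tau=\hat w^{\pi_{\theta_\tau},l}$ and take the natural gradient step
$$A_\tau(c,a)=\hat w_\tau(c,a)-\sum_{a'}\pi_{\theta_\tau}(a'|c)\hat w_\tau(c,a'),\qquad\theta_{\tau+1}=\theta_\tau+\tfrac1kA_\tau.\tag{8}$$

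Let $f_{k,l}(c)$ maximize $\theta_{k^2}(c,\cdot)$. Among these $k$ candidates, let $f_k$ maximize
$$\hat J_l=\sum_c\hat\mu(c)\,\hat w^{f_{k,l},l}\big(c,f_{k,l}(c)\big).$$
Ties are broken in a common fixed order. During epoch $k+1$, the critic $Q_i(t)$ equals $\hat w^{f_k,k}(c,a)$ on $c\times a$.

## 4. MAIN RESULT

Call a policy $\pi$ *ergodic* if $P_\pi$ is $\psi$-irreducible and aperiodic and has a stationary distribution $\mu_\pi$. We make two assumptions.

**(A1)** The rewards are Borel and take values in $[0,1]$.

**(A2)** Every policy with $\pi>0$ is ergodic.

Up to scaling, (A1) is (A4) of Heredia and Mou (2019). Assumption (A2) is their (A8), applied to all positive policies, together with the existence of the stationary distributions that they use throughout.

**Theorem 1.** *Assume (A1) and (A2).*

*(i) In every call of the critic, (7) converges at the linear rate $\sigma$ to the estimate obtained by putting $R$ in place of $r_i$ in (6). All agents hold the same actor.*

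*(ii) For $\mu$-almost every initial state, (1) and (2) hold almost surely.*

**Remark:** The limit is the global optimum, with no bias condition and no residual $\epsilon$. Since values are bounded, (1) also holds with $\mu$ replaced by any probability absolutely continuous with respect to it. In particular, $Q_{\pi(t)}(x,u)\to Q^*(x,u)$ at every pair with $P(\cdot|x,u)\ll\mu$. We claim no rate. The problem contains noiseless classification, where convergence can be arbitrarily slow (Devroye, 1982).

We use three facts about Markov chains.

- **(F1)** For an ergodic policy $\pi$, every $\sigma$-finite invariant measure is a multiple of $\mu_\pi$. Every set of positive $\mu_\pi$-measure is reached with positive probability from every state (Meyn and Tweedie, 2009, Proposition 10.1.1 and Theorem 10.4.9).
- **(F2)** For $\mu$-almost every $x$, $\|P_0^\ell(x,\cdot)-\mu\|$ decreases to zero (Roberts and Rosenthal, 2004, Theorem 4).
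- **(F3)** There are a set $C$ with $\mu(C)>0$, an integer $L_0$, and a nonzero measure $\nu_0$ such that $P_0^{L_0}(x,\cdot)\ge\nu_0$ for $x\in C$ (Meyn and Tweedie, 2009, Theorem 5.2.2).

The proof rests on five lemmas. For a function $Q(x,u)$, write $Q(x,a)$ for its $\lambda$-average over $u\in a$.

Level-$l$ policies form a discounted problem with the finite action set $\mathcal A_l$. Its optimal value satisfies $V_l=\max_aQ_l(\cdot,a)$, where $Q_l=R+\gamma PV_l$, and is attained by a Borel map $f_l^*:X\to\mathcal A_l$. Put $J_l=\int V_l\,d\mu$.

**Lemma 1.** *$V_l$ increases pointwise to $V^*$.*

*Proof.* The policy classes are nested, so $V_l\uparrow V_\infty\le V^*$. Put $Q_\infty=R+\gamma PV_\infty$. For $a\in\mathcal A_l$ and $l'\ge l$ we have $V_{l'}(x)\ge Q_{l'}(x,a)$. Hence $V_\infty(x)\ge Q_\infty(x,a)$ for all cells of all levels. By martingale convergence, $V_\infty(x)\ge Q_\infty(x,u)$ for $\lambda$-almost every $u$. Integrating against any policy $\pi$ and iterating gives $V_\infty\ge V_\pi$. ∎

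The next lemma turns the qualitative assumption (A2) into a uniform bound.

**Lemma 2.** *Let $\Pi$ be either the set of all positive policies or one of the sets $\Pi_K$. If every policy in $\Pi$ is ergodic, then there are $c>0$ and an integer $L$ such that*
$$\mu_b\ge c\,(\inf b)^L\,\nu_0\qquad\text{for all }b\in\Pi.$$

*Proof.* By (F1), the sets
$$X_n=\Big\{x:\sum_{s=1}^nP_0^s(x,C)\ge1/n\Big\}$$
increase to $X$. We claim that $c_0=\inf_{b\in\Pi}\mu_b(X_n)>0$ for some $n$.

Otherwise, choose $\pi_n\in\Pi$ with $\mu_{\pi_n}(X_n)\le2^{-n}$, and let $\chi=\sum_n\mu_{\pi_n}$. This measure is infinite. It is $\sigma$-finite because $\chi(X_n)\le n+1$. Choose nonnegative Borel versions $\varphi_n=d\mu_{\pi_n}/d\chi$ that sum to one everywhere, and set
$$\pi(u|x)=\sum_n\varphi_n(x)\pi_n(u|x).$$
For each $x$ the sum is infinite only on a $\lambda$-null set, where we replace it by 1. Then $\pi\in\Pi$, and
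$$\chi P_\pi=\sum_n\mu_{\pi_n}P_{\pi_n}=\chi.$$
This contradicts (F1) and proves the claim.

Now let $b\in\Pi$ and $\epsilon=\inf b\le1$. Since $P_b\ge\epsilon P_0$,
$$\mu_b(C)=\frac1n\sum_{s=1}^n\mu_bP_b^s(C)\ge\frac{c_0\epsilon^n}{n^2}.$$
By (F3), $\mu_b=\mu_bP_b^{L_0}\ge\epsilon^{L_0}\mu_b(C)\nu_0$. Take $L=n+L_0$ and $c=c_0/n^2$. ∎

Thus (A2) provides an integer $L$ and a nonzero measure $\nu$ such that, with $g\equiv1$,
$$\mu_b\ge\frac{\nu}{g(K)K^{L}}\qquad\text{for all }K\text{ and all }b\in\Pi_K.\tag{9}$$
The agents need not know $L$ or $\nu$. From here on we use only (A1), ergodicity of the reference policy, and (9).

Define the random probability measure
$$\xi_k=\frac1{M_k}\sum_{j\text{ in epoch }k}\frac1{N_j}\sum_tP_0^{2n_j}(x(t),\cdot),$$
where $t$ runs over the starting times of the windows of block $j$. This is the state distribution that the weighted critic effectively sees.

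The laws $\mu_b$ need not be tight. For example, input $n\in\mathbb N$ may start an excursion of length $n$ from a base state with probability $1/n$. A single block can therefore be misleading. The next proof shows that different blocks are misled by disjoint sets of states, so their average is reliable.

**Lemma 3.** *For $\mu$-almost every initial state, $\|\xi_k-\mu\|\to0$ almost surely.*

*Proof.* It suffices to treat $x(0)\sim\rho=\nu P_0^s/\nu(X)$ for each fixed $s\ge0$. Indeed, by (F1), a set that is null for all these laws is $\mu$-null. For $b\in\Pi_K$ we have $\mu_b\ge K^{-s}\mu_bP_0^s$. So (9) gives constants $\Gamma,L'$ with
$$\rho\le\Gamma\mu,\qquad\rho\le\Gamma g(K)K^{L'}\mu_b\quad\text{for all }K\text{ and }b\in\Pi_K.\tag{10}$$

Fix $\eta\in(0,1)$. By (F2) and (10), there is $\ell_0$ such that
$$G=\{x:\|P_0^{\ell_0}(x,\cdot)-\mu\|\le\eta\}$$
has $\rho(G)\ge1-\eta$. Let $S_n$ be the set of states from which the reference chain avoids $G$ at all times $0,\dots,n$ with probability greater than $\eta$. These sets decrease in $n$. The strong Markov property at the first visit to $G$ gives
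$$\|P_0^{2n}(x,\cdot)-\mu\|\le3\eta\qquad(x\notin S_n,\ n\ge\ell_0).\tag{11}$$

*Step 1: block $j$ eventually avoids $S_{n_{j+1}}$.* Let $\mathbb P_\mu$ be the law of the stationary reference chain. Let $E_h$ be the event that it visits $G$ at time $h$ and not during $(h,h+n]$. The events $E_0,\dots,E_{n-1}$ are disjoint, and all $E_h$ are equally likely, so each has probability at most $1/n$. Decomposing at the last visit to $G$ before $t$ gives
$$\eta\,\mathbb P_\mu\big(x(0)\in G,\ x(t)\in S_n\big)\le\sum_{h<t}\mathbb P_\mu(E_h)\le t/n.$$

Write $T=s_{j+1}$, and let $\kappa$ be the value of $\kappa_k$ for block $j+1$. By (3) and (10), the law of the controlled trajectory up to time $T$ is at most $\Gamma\kappa^T\mathbb P_\mu$. Hence
$$\mathbb P\big(x(0)\in G,\ x(t)\in S_{n_{j+1}}\text{ for some }t<T\big)\le\frac{\Gamma\kappa^TT^2}{\eta\,n_{j+1}}=\frac{\Gamma T^2}{\eta\,2^{T}}.$$
This is summable in $j$. By the Borel–Cantelli lemma, almost surely on $\{x(0)\in G\}$, every sufficiently late block $j$ avoids $S_{n_{j+1}}$.

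*Step 2: few windows of block $j$ start in $H_j=S_{n_j}\setminus S_{n_{j+1}}$, on average over $j$.* Define
$$Y_k=\frac1{M_k}\sum_{j\text{ in epoch }k}\frac1{N_j}\sum_t\mathbf 1\{x(t)\in H_j\},$$
with $t$ again running over window starts. Write $\kappa=\kappa_k$ and fix a possible value $b$ of $b_k$. By (3) and (10),
$$\mathbb P\big(b_k=b,\ x(t_k)\in\cdot\,\big)\le\kappa^{t_k}\rho P_0^{t_k}\le\kappa^{2t_k}\rho P_b^{t_k}\le\Gamma g(\kappa)\kappa^{2t_k+L'}\mu_b.$$
On $\{b_k=b\}$ the state evolves by $P_b$, which preserves $\mu_b$. The final bound therefore holds at every time of epoch $k$.

The sets $H_j$ are disjoint, so $\sum_j\mu_b(H_j)\le1$. Summing over the at most $\kappa$ values of $b$ gives
$$\mathbb EY_k\le\Gamma g(\kappa)\kappa^{2t_k+L'+1}/M_k=\Gamma\kappa_k^{L'-k}.$$
This is summable, so $Y_k\to0$ almost surely.

*Step 3: conclusion.* On the event of Step 1, a window of a late block $j$ that starts outside $H_j$ starts outside $S_{n_j}$. By (11), $\|\xi_k-\mu\|\le3\eta+2Y_k$ for large $k$. Thus $\limsup_k\|\xi_k-\mu\|\le3\eta$ with probability at least $1-\eta$. Let $\eta\downarrow0$. ∎

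Let $w^{\pi,l}(c,a)$ be the $(\mu\otimes\lambda)$-average of $Q_\pi$ over $c\times a$, or zero if $\mu(c)=0$. Put
$$\delta_k=\sum_{c\in\mathcal C_k}|\hat\mu(c)-\mu(c)|+\sup_{\pi\text{ tabular},\ l\le k}\ \sum_{c\in\mathcal C_k}\mu(c)\max_{a\in\mathcal A_l}\big|\hat w^{\pi,l}(c,a)-w^{\pi,l}(c,a)\big|.$$

**Lemma 4.** *For $\mu$-almost every initial state, $\delta_k\to0$ almost surely.*

*Proof.* Write $\kappa=\kappa_k$, and let $\bar w$ be the network average of the vectors (6). Their entries lie in $[0,B\kappa^k]$. After $\ell$ rounds of (7),
$$|w_i(c,a)-\bar w(c,a)|\le\sqrt m\,B\kappa^k\sigma^\ell.\tag{12}$$
For $\ell=k\kappa$ the right side is $e_k=\sqrt mB(\kappa\sigma^\kappa)^k$, which tends to zero. Taking maxima over agents preserves this bound.

Condition on the past at the start $t$ of a window in block $j$, including $x(t)$. The mean of $ZF$ is then the mean of $F$ under the reference policy with $y_0\sim P_0^{2n_j}(x(t),\cdot)$. Let $\mathbb E_{\xi_k}F$ denote the corresponding mean with $y_0\sim\xi_k$.

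Fix $F$ with values in $[0,1]$. The centered terms of block $j$ are martingale differences with second moments at most $\kappa^{2d_j}$. Their average has $L^2$ norm at most $\kappa^{d_j}/\sqrt{N_j}=\kappa^{-3k}$. Therefore
$$\mathbb E\,|\hat{\mathbb E}F-\mathbb E_{\xi_k}F|\le\kappa^{-3k}.$$

For $\omega\in(\mathcal C_k\times\mathcal A_k)^k$, let $I_\omega$ indicate that the last $k$ pairs lie in the cells listed by $\omega$. Let $\zeta_k$ be the sum of $|\hat{\mathbb E}F-\mathbb E_{\xi_k}F|$ over the functions $F=I_\omega$ and $F=I_\omega R(y_h,v_h)$, $h<k$. There are at most $(k+1)\kappa^k$ such functions. Hence $\mathbb E[\kappa^k\zeta_k]\le(k+1)2^{-k}$, and $\kappa^k\zeta_k\to0$ almost surely.

For every tabular $\pi$, (6) shows that $\hat\mu(c)\bar w(c,a)=\hat{\mathbb E}F_{c,a}$. Here $F_{c,a}$ is a linear combination, with coefficients in $[0,\kappa^k]$, of the functions above whose word $\omega$ starts inside $c\times a$. Moreover, $\mathbb E_{\xi_k}F_{c,a}$ is the $\xi_k$-integral over $c$ of the $k$-step truncation of $Q_\pi(\cdot,a)$. Put
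$$\epsilon_k=\kappa^k\zeta_k+B\|\xi_k-\mu\|+B\gamma^k.$$
Simultaneously for all $\pi$ and $l$, we obtain
$$\sum_c|\hat\mu(c)-\mu(c)|\le\epsilon_k,\qquad\sum_c\max_a|\hat\mu(c)\bar w(c,a)-\mu(c)w(c,a)|\le\epsilon_k.$$

Both $\hat w$ and $w$ lie in $[0,B]$. Suppressing the arguments $c,a$,
$$\mu|\hat w-w|\le\mu e_k+\mu\min\{B,|\bar w-w|\}\le\mu e_k+2B|\hat\mu-\mu|+|\hat\mu\bar w-\mu w|.$$
Thus $\delta_k\le e_k+(2B+2)\epsilon_k$, which tends to zero by Lemma 3. ∎

**Lemma 5.** *On any sample path with $\delta_k\to0$, we have $J(f_{k,l})\to J_l$ for every fixed $l$.*

*Proof.* Let $K=\max_{a\in\mathcal A_l}1/\lambda(a)$. Every level-$l$ policy satisfies $\mu P_\pi^t\le K^t\mu$. Let $h_a$ be $\mathbf 1\{f_l^*=a\}$ times the $\mu$-density of $\sum_t\gamma^t\mu P_{f_l^*}^t$. Then $\sum_a\int h_a\,d\mu=B$. The performance difference identity (Kakade and Langford, 2002) reads
$$J_l-J(\pi)=\sum_a\int h_a(x)\big(Q_\pi(x,a)-V_\pi(x)\big)\,\mu(dx).$$

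Fix $\eta>0$, and write $\|\cdot\|_1$ for the norm of $L^1(\mu)$. By martingale convergence, there is $k_0$ such that $\tilde h_a=\mathbb E_\mu[h_a|\mathcal C_{k_0}]$ satisfies $\sum_a\|h_a-\tilde h_a\|_1\le\eta$. Let $D=\max\sum_a\tilde h_a<\infty$. For $k\ge\max\{k_0,l\}$, each $\tilde h_a$ is constant on the cells of $\mathcal C_k$, so
$$J_l-J(\pi_{\theta_\tau})\le B\eta+2D\delta_k+\sum_{c,a}\mu(c)\tilde h_a(c)A_\tau(c,a).$$

In each cell, (8) is the exponential weights algorithm. With gains in $[0,B]$ and rate $\beta$, its regret after $T$ steps is at most $\beta^{-1}\log|\mathcal A_l|+\beta TB^2/8$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). Hence
$$\sum_{\tau<k^2}A_\tau(c,a)\le k\big(\log|\mathcal A_l|+B^2/8\big).$$
Averaging over $\tau$, and letting first $k\to\infty$ and then $\eta\to0$, gives
$$\Lambda_k:=k^{-2}\sum_{\tau<k^2}\big(J_l-J(\pi_{\theta_\tau})\big)\to0.$$

Put $q_k=k^{-2}\sum_\tau\hat w_\tau$. Then $f_{k,l}(c)$ maximizes $q_k(c,\cdot)$. For a level-$l$ policy $\pi$ we have $V_\pi\le V_l$, and so $\|Q_l(\cdot,a)-Q_\pi(\cdot,a)\|_1\le K(J_l-J(\pi))$. Since conditional expectation contracts $L^1$,
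$$\|q_k(\cdot,a)-Q_l(\cdot,a)\|_1\le\delta_k+K\Lambda_k+\big\|\mathbb E_\mu[Q_l(\cdot,a)|\mathcal C_k]-Q_l(\cdot,a)\big\|_1\to0.$$

The gap $\Delta_k(x)=V_l(x)-Q_l(x,f_{k,l}(x))$ lies in $[0,B]$ and is at most $2\max_a|q_k(x,a)-Q_l(x,a)|$. Thus $\|\Delta_k\|_1\to0$. By dominated convergence,
$$J_l-J(f_{k,l})=\sum_t\gamma^t\int\Delta_k\,d(\mu P^t_{f_{k,l}})\le\sum_t\gamma^t\min\{B,K^t\|\Delta_k\|_1\}\to0.\qquad∎$$

**Proof of Theorem 1:** Part (i) follows from (12) and the linearity of (6) in the reward. The actors agree because the critic outputs agree.

For (ii), work on the almost sure event of Lemma 4. For all $l\le k$ we have $|\hat J_l-J(f_{k,l})|\le B\delta_k$. Hence $J(f_k)\ge J(f_{k,l})-2B\delta_k$. Lemma 5 gives $\liminf_kJ(f_k)\ge J_l$ for every $l$. By Lemma 1, $J(f_k)\to J^*:=\int V^*d\mu$.

At a common state, inputs drawn from $b_{k+1}$ and $f_k$ can be coupled to differ with probability at most $m/(k+1)$. Therefore
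$$|V_{b_{k+1}}-V_{f_k}|\le\frac m{k+1}\sum_t(t+1)\gamma^t=\frac{mB^2}{k+1},$$
which proves (1).

Stationarity of $\mu$ gives $\int(Q^*-Q_{f_k})\,d(\mu\otimes\lambda)=\gamma(J^*-J(f_k))$. During epoch $k+1$, the integral in (2) is therefore at most
$$\delta_k+\gamma\big(J^*-J(f_k)\big)+\big\|\mathbb E_{\mu\otimes\lambda}[Q^*|\mathcal C_k\times\mathcal A_k]-Q^*\big\|_{L^1(\mu\otimes\lambda)}.$$
All three terms tend to zero. ∎

If only the policies bounded above and below are ergodic, one piece of prior knowledge suffices.

**Corollary 1.** *Assume (A1), and assume that every policy in $\bigcup_K\Pi_K$ is ergodic. Then (9) holds for some $g$, $L$ and $\nu\ne0$. The conclusions of Theorem 1 hold whenever the function $g$ used in (4) satisfies (9) for some $L$ and $\nu\ne0$.*

*Proof.* Apply Lemma 2 to each $\Pi_K$, noting that $\nu_0$ does not depend on $K$. The rest of the proof of Theorem 1 is unchanged. ∎

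## 5. EXAMPLES

We begin with a plant that has unbounded inputs. Let $x(t+1)=F(x(t),u(t))+\varrho(t)$, with independent, identically distributed, nondegenerate Gaussian noise. Suppose $F$ is Borel and
$$\|F(x,u)\|\le\varphi\|x\|+c(1+\|u\|),\qquad\varphi<1.$$
This includes the dynamics simulated by Heredia and Mou (2019). Take $\lambda$ standard Gaussian.

For $b\in\Pi_K$, Jensen's inequality applied to $e^{\|u\|^2/4}$ gives $\mathbb E_b\|u\|^2=O(1+\log K)$ uniformly in $x$. Balls are small sets, so the drift function $\|x\|^2$ shows that $b$ is ergodic. It also shows that $\mathbb E\|F(x,u)\|^2=O(1+\log K)$ in stationarity (Meyn and Tweedie, 2009, Theorems 11.3.4 and 14.3.7). Jensen's inequality applied to the noise density now bounds the density of $\mu_b$ below by $c'K^{-L}$ on the unit ball. Thus (9) holds with $g\equiv1$, and the algorithm converges for all rewards satisfying (A1).

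The next examples show that prior knowledge of $g$ cannot be removed from Corollary 1, and that stationary distributions cannot be removed from (A2). Say that a learning rule *solves* a plant if (1) holds almost surely from $\mu$-almost every initial state.

**Theorem 2.** *Let $m=1$, $X=[0,1)\times\{0,1\}$, and let $\lambda$ be uniform on $U_1=\{0,1\}$. There is a plant $\mathcal P_*$ satisfying (A1) and (A2) such that every possibly randomized rule solving $\mathcal P_*$ fails on a plant of each of the following kinds:*

*(a) (A1) holds, and every policy with $\inf\pi>0$ is geometrically ergodic;*

*(b) (A1) holds, and every policy gives an irreducible, aperiodic, Harris recurrent chain.*

*In (b), $\mu$ is replaced by the uniform law on $X$, which is equivalent to every transition law.*

*Proof.* Write $x=(z,y)$. In all our plants the reward is $y$. The next bit $y'$ is conditionally independent of $z'$. It equals 1 with probability $2/3$ if $u=u^*(z)$, and with probability $1/3$ otherwise, for a Borel function $u^*$. Whatever the dynamics of $z$, we have $V^*(z,y)=y+2\gamma B/3$ and
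$$V^*(x)-V_\pi(x)\ge\tfrac\gamma3\,\mathbb P_\pi\big(u\ne u^*(z)\,|\,x\big).\tag{13}$$

In $\mathcal P_*$, let $u^*\equiv1$ and let the $z(t)$ be independent and uniform. Its transition densities with respect to the uniform law lie in $[2/3,4/3]$. Hence (A2) holds, and $\mu$ is uniform. Start from this law. Let $q_t$ be the probability that $\pi(t)$ selects input 0 at a uniform state. A rule solving $\mathcal P_*$ has $q_t\to0$ almost surely, by (13).

*(a)* On $\mathcal P_*$, the probability of $u(t)=0$, given the history before $x(t)$, is at most $4q_t/3$. By the martingale strong law, the frequency of zeros tends to zero. Egorov's theorem gives deterministic $\beta_n\to0$ such that, with probability at least $1/2$, the first $n$ inputs contain at most $n\beta_n$ zeros for every $n$. Call a binary word *admissible* if all its prefixes obey this bound.

Give each admissible word $\omega$, including the empty word, an independent uniform label $z_\omega$. Almost surely the labels are distinct and nonzero. Define a plant as follows.

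- From $z_\omega$, input $u$ leads to $z_{\omega u}$ if $\omega u$ is admissible, and to $0$ otherwise.
- From any point that is not a label, $z'$ is $0$ or $z_\emptyset$ with equal probability.
- We set $u^*=1$ away from $0$, and leave $u^*(0)$ free.

Under a policy with $\inf\pi>0$, staying among the labels for $n$ steps requires $o(n)$ zeros. By Azuma's inequality this has exponentially small probability. The state $(0,0)$ is thus reached from everywhere, has a self-loop, and has a return time with an exponential tail. This gives geometric ergodicity (Meyn and Tweedie, 2009, Theorem 15.0.1).

Start at $z_\emptyset$ with a fair bit. Each step reveals a fresh label. Averaged over the labels, the run therefore has the same law as on $\mathcal P_*$ until the input word becomes inadmissible. So for some choice of labels, $z=0$ is never reached with probability at least $1/2$.

On that event the run does not depend on $u^*(0)$, and $\pi(t)$ cannot concentrate on both inputs at the state $(0,0)$. This state is an atom of $\mu$. By (13), for one value of $u^*(0)$, (1) fails with probability at least $1/4$. Both possible initial states are also atoms of $\mu$, so the rule does not solve this plant.

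*(b)* We use a diagonal construction in the spirit of Györfi et al. (1998) and Hanneke (2021). All runs start from the uniform law, and $|E|$ denotes length. Put $E_0=[0,1)$, $p_0=1$ and $T_0=0$.

Given sets $E_i$ and probabilities $p_i$ for $i\le j$, define a plant $\mathcal P_j$. The *depth* of $z$ is the largest $i\le j$ with $z\in E_i$. Set $u^*(z)=0$ at depth 0, and $u^*(z)=1$ elsewhere. From depth $i$, the next $z$ is uniform on $[0,1)$ with probability $p_i$, which we call a *reset*. Otherwise it is uniform on $E_i$. Its density is at most $D_j=\max_{i\le j}1/|E_i|$.

Suppose that stages up to $j-1$ have been constructed. Choose $\alpha>0$ with
$$2\alpha\le8^{-j}\min_{i<j}\frac{p_i}{D_i(T_i+1)}.\tag{14}$$
Consider an auxiliary experiment in which a coin of bias $\alpha$ is tossed before each transition. Transitions follow $\mathcal P_{j-1}$ before the first head, and $\mathcal P_*$ from then on. Given the time of that head, the law of the whole run is absolutely continuous with respect to its law on $\mathcal P_*$. Thus $q_t\to0$ almost surely in this experiment. Choose $T=T_j>T_{j-1}$ with $\mathbb P(q_T>1/4)<2^{-j}$.

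Split $[0,1)$ into $N$ equal intervals. Include each in $E_j$ independently with probability $\alpha$, and put $p_j=1/N$. We claim that the law of the first $T$ transitions of $\mathcal P_j$, averaged over $E_j$, converges in total variation to that of the auxiliary experiment as $N\to\infty$.

To see this, fix a path with distinct $z(0),\dots,z(T)$. For large $N$ these points lie in distinct intervals. The event that exactly $z(s),\dots,z(T)$ belong to $E_j$ has probability $(1-\alpha)^s\alpha^{T-s+1}$. On this event the first $s$ transitions are those of $\mathcal P_{j-1}$. Each later transition has $u^*=1$ and $z$-density at least $(1-1/N)/|E_j|$, which tends to $1/\alpha$ in conditional probability. The limiting weight is therefore at least $(1-\alpha)^s\alpha$, the probability of a first head at time $s$. The event that no point belongs to $E_j$ similarly matches the absence of heads. So the lower limit of the averaged path density is at least the auxiliary density. Both integrate to one, and Scheffé's argument proves the claim.

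We can consequently fix $N$ and $E_j$ such that $0<|E_j|\le2\alpha$ and $\mathbb P(q_{T_j}>1/4)<2^{-j}$ on $\mathcal P_j$.

Define $\mathcal P_\infty$ using all the sets $E_j$. Points in infinitely many of them form a null set and receive depth 0. This plant agrees with $\mathcal P_j$ until $z$ enters $\bigcup_{i>j}E_i$. By (14), that happens by time $T_j$ with probability at most $8^{-j}$. By Borel–Cantelli, $q_{T_j}\le1/4$ for all large $j$, almost surely on $\mathcal P_\infty$. But $u^*=0$ on a set of length at least $6/7$. By (13), (1) fails almost surely.

Finally, at depth $i$ a reset has probability $p_i$. Without a reset the depth almost surely does not decrease, and by (14) it increases with probability at most $p_i$. A reset therefore precedes the next increase with probability at least $1/2$. So resets occur infinitely often, from every state and under every policy. After each reset the state has density at least $2/3$, and all transition densities are positive. The chain is thus irreducible, aperiodic and Harris recurrent. ∎

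## 6. CONCLUSION

Bounded rewards and ergodicity of each positive policy are enough for networked agents to make their executed policy globally optimal in the limit, and to learn $Q^*$, from one trajectory. This replaces the neighborhood of a stationary point in Heredia and Mou (2019) by the optimum itself, and removes their bias, differentiability and rank conditions. Neither Harris recurrence of all policies nor geometric ergodicity of the policies bounded away from zero can replace the ergodicity assumption. Whether a moderate sampling schedule suffices under (A2) alone remains open.
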